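\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\Hil}{\mathcal{H}}
\newcommand{\dist}{\mathbf{dist}}
\newcommand{\prox}{\operatorname{\mathbf{prox}}}

\title{A Short Convergence Proof for the Inertial Parallel and Asynchronous Forward-Backward Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asynchronous splitting methods let agents of different speeds work without waiting for one another, at the price of updates that rely on outdated data. Stathopoulos and Jones showed that an inertial forward-backward iteration of this kind converges linearly under arbitrary bounded delays. Their proof passes through four lemmas on the delay errors and an external result on delayed inequalities.

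Here we prove the same theorem, with the same hypotheses, parameter range and rate, from one telescoping identity and one induction. The induction bounds the length of the steps together with the distance to the solution. The argument is self-contained, and it also gives a faster rate on a larger range of relaxation parameters.
\end{abstract}

\section{Introduction}

Operator splitting turns a large convex problem into small subproblems that can be handed to separate agents. When the agents run at different speeds, it is natural for a coordinator to use each answer as it arrives. The difficulty then moves to the analysis, since every answer was computed from an iterate that has changed in the meantime.

Stathopoulos and Jones~\cite{SJ} studied such a scheme for forward-backward splitting with a Heavy Ball term~\cite{Polyak}. Their main result~\cite[Theorem~5.1]{SJ} gives an explicit range of the relaxation parameter $\eta$ and an explicit linear rate. It holds for every order of the updates, as long as each agent reports within a bounded time.

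We give a short proof of this result, based on the following observation. \emph{The error caused by delay and inertia is controlled by the recent steps, so the steps should be part of the induction hypothesis.} A step has length of order $\eta$ and the error enters the update with another factor $\eta$. Its effect is therefore of order $\eta^2$, whereas the error-free update gains a term of order $\eta$.

Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:related} reviews earlier proof techniques. Section~\ref{sec:problem} describes the iteration and our contribution. The steps of the proof are stated in Section~\ref{sec:proof} and verified in Appendices~\ref{app:error}--\ref{app:theorem}. Section~\ref{sec:methods} specializes the result to the proximal Heavy Ball method.

\section{Definitions and Notation}\label{sec:notation}

We work in a nonzero real Hilbert space $\Hil=\Hil_1\times\cdots\times\Hil_N$. The $i^{\mathrm{th}}$ block of $x\in\Hil$ is $x[i]$, and $\|x\|^2=\sum_i\|x[i]\|^2$. All operators are single-valued and defined everywhere. An operator is \emph{nonexpansive} if it is $1$-Lipschitz. We call $B$ \emph{$1/L$-cocoercive} if
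\[
 \langle x-y,Bx-By\rangle\ge\tfrac1L\|Bx-By\|^2\quad\text{for all }x,y\in\Hil .
\]
By the Cauchy--Schwarz inequality, such a $B$ is $L$-Lipschitz. An operator $S$ with a zero $x_\ast$ is \emph{quasi-$\nu$-strongly monotone} if
\[
 \langle x-x_\ast,Sx\rangle\ge\nu\|x-x_\ast\|^2\quad\text{for all }x\in\Hil .
\]
For a sequence of iterates $\{x_k\}_{k\ge0}$ we put $x_m:=x_0$ when $m<0$, and we write
\[
 \dist_k:=\|x_k-x_\ast\|,\qquad \Delta_k:=x_{k+1}-x_k .
\]
Numbered items of~\cite{SJ} refer to its arXiv version.

\section{Related work}\label{sec:related}

\subsection{Delayed inequalities for the distance.}
G\"urb\"uzbalaban, Ozdaglar and Parrilo~\cite{GOP} treat the incremental aggregated gradient method as a gradient method with errors. They bound the error by past steps, these steps by earlier errors, and the earlier errors by distances. The outcome is an inequality
\begin{equation}\label{eq:max}
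 \dist_{k+1}^2\le r\,\dist_k^2+q\max_{k-D\le m\le k}\dist_m^2 .
\end{equation}
When $r+q<1$, a lemma of Feyzmahdavian, Aytekin and Johansson~\cite{FAJ} converts~\eqref{eq:max} into the rate $(r+q)^{1/(1+D)}$. The proof in~\cite{SJ} takes this route with $D=6\tau$, and it is the only earlier proof of that theorem of which we are aware. We keep the first move of~\cite{GOP,SJ}, which is to write the delays as an additive error and compare it with past steps.

\subsection{Weighted sums of past steps.}
Another approach adds a weighted sum of squared past steps to the quantity that should decrease. It is used for the randomized fixed-point method ARock~\cite{ARock}, and in the recent short analysis of aggregated gradient methods by Zhu, Heath and Mitra~\cite{ZHM}. Feyzmahdavian and Johansson~\cite{FJ} give a general lemma for recursions containing such sums. The applications of this approach in~\cite{ARock,ZHM,FJ} use either random block selection or an objective function, and the setting of~\cite{SJ} provides neither.

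\subsection{Inductive arguments.}
Liu and Wright~\cite{LW} show by induction that the expected squared step cannot shrink too quickly, and they derive the rate in a second stage. Adibi et al.~\cite{Adibi} use induction to keep delayed stochastic iterates bounded. Comparison with a geometric sequence is a standard device, which underlies the lemma of~\cite{FAJ} and, for several coupled sequences, the small-gain argument of Nedi\'c, Olshevsky and Shi~\cite{NOS}. Our induction is an elementary argument of this type. Our telescoping identity is a blockwise form of the identity used for inconsistent reads in~\cite{LW,ARock}.

\section{Problem description}\label{sec:problem}

\subsection{Asynchronous updates.}
The aim in~\cite{SJ} is to find a fixed point of $T=T_AT_B$, that is, a zero of $S=I-T$. The coordinator holds $T_B$. The operator $T_A=(T_{A_1},\ldots,T_{A_N})$ acts blockwise, and agent $i$ holds $T_{A_i}$.

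At clock count $k$ the coordinator serves one agent $i$. It copies that agent's answer into block $i$ of a stored vector $z$ and sets $x_{k+1}=(1-\eta)x_k+\eta z$. It later sends back $y_{\mathrm{write}}=x_k[i]$ and $y_B=(T_Bx_{\mathrm{read}})[i]$, where $x_{\mathrm{read}}$ is the iterate at the time of sending. The agent's next answer is
\[
 T_{A_i}\big(y_B+\beta(y_{\mathrm{write}}-y^{\mathrm{prev}}_{\mathrm{write}})\big),
\]
where $y^{\mathrm{prev}}_{\mathrm{write}}$ comes from the preceding message and $\beta\ge0$ is the inertia. All memories are initialized from $x_0$, so that $z=Tx_0$, $y_B=(T_Bx_0)[i]$ and $y_{\mathrm{write}}=y^{\mathrm{prev}}_{\mathrm{write}}=x_0[i]$. Other initializations are treated in Remark~\ref{rem:start}.

The hypotheses are those of~\cite{SJ}.

\begin{assumption}\label{ass:A}
Every $T_{A_i}$, and hence $T_A$, is nonexpansive.
\end{assumption}
\begin{assumption}\label{ass:B}
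We have $T_B=I-\gamma B$ for a $1/L$-cocoercive $B$. The stepsize $\gamma>0$ is admissible, in the sense that $T$ is nonexpansive.
\end{assumption}
\begin{assumption}\label{ass:S}
There is a zero $x_\ast$ of $S$, and $S$ is quasi-$\nu$-strongly monotone with $\nu>0$.
\end{assumption}
\begin{assumption}\label{ass:delay}
For some integer $\tau\ge1$, every agent is served during any $\tau$ consecutive clock counts.
\end{assumption}

Every $\gamma\in(0,2/L]$ is admissible, because cocoercivity gives
\[
 \|T_Bx-T_By\|^2\le\|x-y\|^2-\gamma(2/L-\gamma)\|Bx-By\|^2 .
\]
Assumption~\ref{ass:B} is used only through the following consequences:
\begin{equation}\label{eq:facts}
 T_B\text{ is $(1+\gamma L)$-Lipschitz},\qquad \|Sx\|\le2\|x-x_\ast\|,\qquad \nu\le2 .
\end{equation}
The first two follow from the triangle inequality. The third follows from the second and Assumption~\ref{ass:S}.

\subsection{The delayed iteration.}
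Let $t_1,t_2,t_3$ be the last three counts up to $k$ at which agent $i$ was served, latest first, with a missing one replaced by $0$. Assumption~\ref{ass:delay} gives $t_j\ge k-j\tau$. The block $z[i]$ used at count $k$ was computed from $x_{t_2}[i]$, $x_{t_3}[i]$ and an iterate read between $t_2$ and $t_1$. Therefore
\begin{equation}\label{eq:iter}
 x_{k+1}=(1-\eta)x_k+\eta T_Aw_k,\qquad
 w_k[i]=(T_Bx_{a_i})[i]+\beta\,(x_{b_i}-x_{c_i})[i],
\end{equation}
for integers $a_i,b_i,c_i$ that depend on $k$ and satisfy
\begin{equation}\label{eq:windows}
 a_i,b_i\in[k-2\tau,k],\qquad c_i\in[k-3\tau,k].
\end{equation}
These windows include all the delays allowed in~\cite[eq.~(7)]{SJ}. Everything below holds for any sequence that satisfies~\eqref{eq:iter} and~\eqref{eq:windows}.

\subsection{Main contribution of the paper.}
\begin{enumerate}
 \item \emph{We prove the main theorem of~\cite{SJ}, with its stated constants, by a single induction.} There is no repeated expansion of the error, no Young inequality with parameters to tune, no lemma on delayed inequalities and no Lyapunov function.
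 \item \emph{The same induction gives a stronger estimate.} With
 \begin{equation}\label{eq:K}
  K:=\big(2(1+\gamma L)+3\beta\big)\tau ,
 \end{equation}
 we obtain $\dist_k\le(1-\eta\nu/4)^k\,\dist_0$ for all $0<\eta\le\nu/(8K)$. The number of agents does not appear explicitly, and the delay only restricts $\eta$.
\end{enumerate}

\section{Convergence proof}\label{sec:proof}

Assumptions~\ref{ass:A}--\ref{ass:delay} are in force throughout this section.

\subsection{Bound the error by the recent steps.}
With $e_k:=T_Aw_k-Tx_k$, iteration~\eqref{eq:iter} reads
\begin{equation}\label{eq:error}
 x_{k+1}=x_k-\eta Sx_k+\eta e_k .
\end{equation}
The vectors $w_k$ and $T_Bx_k$ differ only because the iterates have moved during the last $3\tau$ counts. Telescoping over these counts gives the following bound (Appendix~\ref{app:error}).

\begin{lemma}\label{lem:error}
For every $k\ge0$,
\[
 \|e_k\|\le K\max_{k-3\tau\le m<k}\|\Delta_m\| .
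\]
\end{lemma}

\subsection{Bound the steps and the distance together.}
We compare both quantities with one geometric sequence, which decays slowly enough to change little over $3\tau$ counts.

\begin{lemma}\label{lem:induction}
Let $0<\eta\le\nu/(8K)$. Put $\rho:=1-\eta\nu/4$ and $R_m:=\rho^m\,\dist_0$ for $m\in\mathbb{Z}$. Then, for every $k\ge0$,
\begin{equation}\label{eq:claim}
 \dist_k\le R_k\qquad\text{and}\qquad\|\Delta_m\|\le3\eta R_m\quad\text{for all }m<k .
\end{equation}
\end{lemma}

The induction is carried out in Appendix~\ref{app:induction}. In each step, the error-free part of~\eqref{eq:error} lowers the bound on the distance by $\frac34\eta\nu R_k$, and the error raises it by at most $\frac12\eta\nu R_k$.

\subsection{Recover the condition for convergence.}
It remains to compare constants. Those of~\cite{SJ} are
\begin{gather*}
 Y:=1+\gamma L+2\beta,\qquad X:=N(YN+1)\big(4\tau(1+\gamma L)+6\beta\tau\big),\\
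 r:=1-\eta(\nu-\epsilon),\qquad q:=\eta^3X^2\Big(\frac1\epsilon+\frac{\eta(1+\delta)}{\delta}\Big).
\end{gather*}

\begin{theorem}[Stathopoulos and Jones]\label{thm:main}
Let $\beta\ge0$, $\delta>0$, $\epsilon\in(0,\nu)$ and
\begin{equation}\label{eq:range}
 0<\eta<\min\left\{\frac1{2(1+\delta)},\ \frac1X\sqrt{\frac{2\delta\epsilon(\nu-\epsilon)}{2\delta+\epsilon}}\right\}.
\end{equation}
Then $r+q<1$, and the iterates~\eqref{eq:iter} satisfy
\[
 \dist_k^2\le(r+q)^{\frac{k}{1+6\tau}}\,\dist_0^2\qquad\text{for all }k\ge0 .
\]
\end{theorem}

Appendix~\ref{app:theorem} checks that the range of Lemma~\ref{lem:induction} contains~\eqref{eq:range} and that its rate is at least as fast.

\begin{remark}\label{rem:start}
The initial memories are not specified in~\cite{SJ}. A bound proportional to $\dist_0$ needs some convention such as ours, since otherwise the iteration could move away from $x_0=x_\ast$. For arbitrary initial memories, \eqref{eq:iter} and~\eqref{eq:windows} still hold for $k\ge3\tau$. Take $R_m=C\rho^m$ with $C$ so large that~\eqref{eq:claim} holds at $k=3\tau$. The induction step is unchanged, and it gives $\dist_k\le C\rho^k$ for $k\ge3\tau$.
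\end{remark}

\begin{remark}\label{rem:versions}
Two details of~\cite{SJ} deserve mention. First, its equation~(11) evaluates $T_B$ at the single vector $\hat x$ with blocks $\hat x[i]=x_{a_i}[i]$, whereas its algorithm and its Appendix~A lead to~\eqref{eq:iter}. Lemma~\ref{lem:error}, and hence the theorem, holds for both versions (see Appendix~\ref{app:error}). Second, the estimate of the inertial term in~\cite[Appendix~D]{SJ} drops a factor of two, and restoring it would replace $6\beta\tau$ by $12\beta\tau$ in $X$. Our proof confirms the theorem with the constant as printed.
\end{remark}

\section{Connection to other methods}\label{sec:methods}

Consider minimizing $f(x)+\sum_ig_i(x[i])$ over $\mathbb{R}^n$. Suppose that $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient and that each $g_i$ is convex, closed and proper. With $B=\nabla f$ and $T_{A_i}=\prox_{\gamma g_i}$, iteration~\eqref{eq:iter} is the asynchronous proximal Heavy Ball method of~\cite[Section~6.2]{SJ}.

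For $\gamma=1/L$ the operator $T_B$ is $(1-\mu/L)$-Lipschitz~\cite{RB}. The same is then true of $T$, so we may take $\nu=\mu/L$. With the largest $\eta$ allowed by Lemma~\ref{lem:induction},
\[
 \dist_k\le\Big(1-\frac{\mu^2}{32(4+3\beta)\tau L^2}\Big)^k\dist_0 .
\]
For fixed $\beta$ and $L/\mu$, the distance is thus halved within $O(\tau)$ counts. The bound in Theorem~\ref{thm:main} needs at least of the order of $N^2\tau^2$ counts to guarantee this. We do not claim that the dependence on $L/\mu$ is optimal. For aggregated gradient methods without inertia, arguments based on function values make it linear~\cite{FJ,ZHM}.

\section{Conclusions}

The linear convergence theorem of~\cite{SJ} follows from a direct induction once the steps are bounded along with the distance. The induction uses the asynchronous protocol only through Lemma~\ref{lem:error}, so it applies to any iteration of the form~\eqref{eq:error} whose error obeys that bound. As in~\cite{SJ}, inertia is treated as a perturbation, and the proof does not explain the speedup observed there in experiments.

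\appendix

\section{Proof of Lemma~\ref{lem:error}}\label{app:error}

\begin{proof}
Fix $k$. Let $P_m$ and $Q_m$ be the linear maps that multiply block $i$ by $\mathbf{1}_{\{m\ge a_i\}}$ and by $\mathbf{1}_{\{m\ge c_i\}}-\mathbf{1}_{\{m\ge b_i\}}$, respectively. The multipliers lie in $\{-1,0,1\}$, so both maps have norm at most one. By~\eqref{eq:windows}, telescoping in each block gives
\[
 w_k-T_Bx_k=\sum_{m=k-2\tau}^{k-1}P_m(T_Bx_m-T_Bx_{m+1})+\beta\sum_{m=k-3\tau}^{k-1}Q_m\Delta_m .
\]
Since $T_A$ is nonexpansive and $T_B$ is $(1+\gamma L)$-Lipschitz,
\[
 \|e_k\|\le\|w_k-T_Bx_k\|\le\big(2\tau(1+\gamma L)+3\tau\beta\big)\max_{k-3\tau\le m<k}\|\Delta_m\| . \qedhere
\]
\end{proof}

In the second version of Remark~\ref{rem:versions}, the first sum is replaced by $T_B\hat x-T_Bx_k$. This obeys the same bound, because $x_k-\hat x=\sum_{m=k-2\tau}^{k-1}P_m\Delta_m$.

\section{Proof of Lemma~\ref{lem:induction}}\label{app:induction}

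\begin{proof}
Since $K\ge2\tau$, we have $\eta\le\nu/(16\tau)$. Together with $\nu\le2$ and Bernoulli's inequality, this gives
\begin{equation}\label{eq:small}
 4\eta\le\tfrac12\nu,\qquad \tau\eta\nu\le\tfrac14,\qquad \rho^{3\tau}\ge1-\tfrac34\tau\eta\nu\ge\tfrac34 .
\end{equation}
Claim~\eqref{eq:claim} holds for $k=0$, because $\Delta_m=0$ for $m<0$. Suppose that it holds for $k$. By Lemma~\ref{lem:error} and~\eqref{eq:small},
\[
 \|e_k\|\le3\eta KR_{k-3\tau}\le4\eta KR_k\le\tfrac12\nu R_k .
\]
By~\eqref{eq:error} and~\eqref{eq:facts}, the new step satisfies
\[
 \|\Delta_k\|\le\eta\big(\|Sx_k\|+\|e_k\|\big)\le\eta\big(2+\tfrac12\nu\big)R_k\le3\eta R_k .
\]
Expanding the square and using Assumption~\ref{ass:S}, \eqref{eq:facts} and~\eqref{eq:small}, we get
\[
 \|x_k-x_\ast-\eta Sx_k\|^2\le(1-2\eta\nu+4\eta^2)\,\dist_k^2\le\big(1-\tfrac32\eta\nu\big)R_k^2\le\big(1-\tfrac34\eta\nu\big)^2R_k^2 .
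\]
The triangle inequality in~\eqref{eq:error} now yields
\[
 \dist_{k+1}\le\big(1-\tfrac34\eta\nu\big)R_k+\tfrac12\eta\nu R_k=R_{k+1} .
\]
Thus~\eqref{eq:claim} holds for $k+1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

\begin{proof}
The two bounds in~\eqref{eq:range}, used in turn, give
\[
 q<\eta^3X^2\,\frac{2\delta+\epsilon}{2\delta\epsilon}<\eta(\nu-\epsilon)=1-r .
\]
Since $X=2N(YN+1)K\ge4K$, we also have
\[
 \eta<\frac{\sqrt{\epsilon(\nu-\epsilon)}}{X}\le\frac{\nu}{2X}\le\frac{\nu}{8K},
\]
so Lemma~\ref{lem:induction} applies. As $\tau\ge1$, and $\eta\nu\le\frac14$ by~\eqref{eq:small},
\[
 \rho^{2(1+6\tau)}\le\rho^8\le e^{-2\eta\nu}\le\frac1{1+2\eta\nu}\le1-\eta\nu\le r+q .
\]
Hence $\dist_k^2\le\rho^{2k}\,\dist_0^2\le(r+q)^{k/(1+6\tau)}\,\dist_0^2$.
\end{proof}

\end{document}
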